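# Nonparametric testing of independence between short-range point processes on a Riemannian manifold

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Monte Carlo tests of independence between two point patterns move one pattern by a symmetry of the space, and a general manifold has none. We instead rotate one pattern independently inside many small geodesic balls. The processes may have unknown interactions and unknown inhomogeneity, but must arise from a short-range mechanism based on geodesic distances. Examples include Poisson processes, processes with bounded clusters, and Strauss processes of low activity. A finite-sample bound on the size is proved, uniformly over such mechanisms and over all statistics invariant under joint rotation within the balls.

Suppose that the range is comparable to the spacing of events, the dimension is $d\ge2$, and the inhomogeneities have Hölder exponents $\alpha,\beta\in(0,1]$. If $\alpha+\beta>d/2$, the test is asymptotically valid and, under moment conditions, its cross $K$-function version has the local power of the corresponding test that knows both marginal laws. If $\alpha+\beta\le d/2$, no test has both properties. On a surface, if one mechanism is the same at every location, the other process may be arbitrary.

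*Some key words:* Colocalization; Double robustness; Monte Carlo test; Normal coordinates; Point events.

## 1. INTRODUCTION

Two molecular species may be found together on a cell membrane because they interact, or because each separately favours the same parts of the cell. Ward et al. (2023) developed kernel estimation of intensity functions on a Riemannian manifold, partly as a means of suggesting dependence between such processes, and left its formal assessment open. They also observed that geometry can itself make a process inhomogeneous. The present paper provides the formal assessment.

The difficulty is that the null hypothesis leaves both marginal laws unspecified. Some restriction is unavoidable, since two deterministic patterns are independent and every joint law is a mixture of such pairs. The classical restriction is invariance. Lotwick & Silverman (1982) shift one pattern around a torus, and Alexander-Bloch et al. (2018) rotate one brain map on a sphere. Mrkvička et al. (2021) address the liberality caused by wrapping a planar window, while Harris (2020) gives a conservative shift test for stationary time series. Cronie & van Lieshout (2016) allow inhomogeneity by moving the intensity function with the pattern, which requires it to be known or estimated.

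The closest work is that of Ward et al. (2025), who map a convex surface to the sphere and rotate there. This calls for a form of isotropy of the mapped process, which a map that distorts distances need not deliver. Cuevas-Pacheco et al. (2026) treat more general surfaces, but test a Poisson null hypothesis. We know of no earlier test, even in the plane, whose size is controlled for general statistics when the interactions and intensities of both processes are unknown.

Our construction rests on two facts. First, rotation of a geodesic ball of radius $s$ distorts lengths by a relative amount $O(s^2)$, and by only $O(s^3)$ on a surface. Secondly, for statistics that depend only on the relative orientation of the patterns, their departures from rotational symmetry enter the size as a product. No intensity function need then be estimated.

Several ingredients have precedents. Local rigid movements underlie the pattern jitter of Harrison & Geman (2009), and Fend & Redenbach (2024) use random rotations to test isotropy. Berrett et al. (2020) bound the excess size of a randomization test by total variation. Kim et al. (2022) obtain products of Hellinger distances for local permutation tests with independent observations, and Lemma S3 is a version of their device. Smoothness thresholds of the kind found here, and their proof by mixing over rough means, appear in variance estimation (Wang et al., 2008).

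## 2. PRELIMINARIES

Let $(\mathcal M,g)$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$, with geodesic distance $d_g$. The processes $X$ and $Y$ are observed in a window $W\subseteq\mathcal M$ with non-empty interior and boundary of zero volume. Write $N_X$ for the counting measure of $X$, $\mu_X$ for its mean, and $\tilde X=N_X-\mu_X$. The longer proofs are in the Supplementary Material.

Fix a range $r>0$ and put $n=r^{-d}$. Let $k\ge1$ be an integer, $A\ge1$, $L\ge0$ and $\alpha\in(0,1]$. Consider the following mechanism, in which all spaces are standard Borel and all maps measurable.

(i) *Vertices.* Marked points form a Poisson process of intensity $nf(x,t)\,d\mathrm{vol}(x)\,\nu(dt)$, where $\nu$ is a probability distribution, $0\le f\le A$, and
$$
\|f^{1/2}(x,\cdot)-f^{1/2}(y,\cdot)\|_{L_2(\nu)}\le L\,d_g(x,y)^\alpha .
$$

(ii) *Edges.* Each unordered pair of vertices, with marks $t,t'$ and at distance $ur$, independently receives a label with law $\Lambda_{tt'}(u)$. One label means that there is no edge, and is certain if $u\ge1$. For measures $\omega_{tt'}$ on $[0,1]$ of mass at most $A$, the total variation distance satisfies
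$$
\mathrm{TV}\{\Lambda_{tt'}(u),\Lambda_{tt'}(u')\}\le\omega_{tt'}([u,u'])\qquad(u\le u').
$$

(iii) *Selection.* Each vertex is retained or deleted according to a function of the marked, labelled graph within $k$ steps of it, rooted at that vertex. The function does not see locations.

DEFINITION 1. *A point process is local, with parameters $(r,k,A,L,\alpha,\delta)$, if its law is within total variation distance $\delta$ of that of the retained locations in such a mechanism.*

No continuity or parametric form is imposed on the selection rule. Marks can carry model parameters, whose distribution then varies over $\mathcal M$. If $L=0$ we call the process pseudo-homogeneous, borrowing a term of Ward et al. (2023); its intensity may still vary because of curvature.

PROPOSITION 1. *Let $b^{1/2}$ and $b_1^{1/2}$ be fixed non-negative $\alpha$-Hölder functions. Let $\kappa$ and $1-v$ be fixed functions of bounded variation from $[0,\infty)$ to $[0,1]$ that vanish on $[1,\infty)$. As $n\to\infty$, the following are local with $k,A,L=O(\log^2n)$ and $\delta$ smaller than every negative power of $n$:*

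(a) *the Poisson process of intensity $nb$, and its Matérn hard-core thinnings of types I and II at distance $r$;*

(b) *the cluster process which, given Poisson parents $z$ of intensity $nb$, is Poisson with intensity $nb_1(x)\sum_z\kappa\{d_g(x,z)/r\}$;*

(c) *the Gibbs process with density proportional to $\prod_x nb(x)\prod_{\{x,y\}}v\{d_g(x,y)/r\}$, provided that, for a fixed $q<1$,*
$$
\sup_x\ n\int b(y)\,[1-v\{d_g(x,y)/r\}]\,d\mathrm{vol}(y)\le q .
$$

Part (c) includes Strauss processes of low activity.

## 3. INDEPENDENCE TESTING ON $\mathcal M$

Without reference to the data, choose disjoint geodesic balls $B_j\subseteq W$ $(j=1,\dots,m)$ with centres $c_j$ and radii $s_j\in(kr,s]$. The core of $B_j$ is the concentric ball of radius $s_j-kr$. Let $X_j,Y_j\subset\mathbb R^d$ be the events in the core, expressed in normal coordinates at $c_j$.

Let $T_0=T(X_1,Y_1,\dots,X_m,Y_m)$ be a statistic. Generate replicates $T_1,\dots,T_R$ by replacing each $X_j$ by $\gamma_jX_j$, where the $\gamma_j$ are uniform on the orthogonal group $O(d)$, independently across balls and replicates. The *local spin test* rejects at level $a$ if
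$$
p=\frac{1+\#\{i\ge1:T_i\ge T_0\}}{R+1}\le a .
$$
Call $T$ *invariant* if it is unchanged when any pair $(X_j,Y_j)$ is replaced by $(\gamma X_j,\gamma Y_j)$. Every function of the Euclidean distances within cores is invariant, including cross $K$-functions and nearest-neighbour summaries.

Geometry enters through one number. Let $\varepsilon$ be the smallest constant such that, for all $j$ and $\gamma$, the map $\exp_{c_j}\circ\,\gamma\circ\log_{c_j}$ changes the lengths of tangent vectors by factors in $[e^{-\varepsilon},e^{\varepsilon}]$ on the ball of radius $2s_j$ about $c_j$. Lemma S1 shows that
$$
\varepsilon=O(s^2),\qquad\text{and}\qquad\varepsilon=O(s^3)\ \text{ if }d=2. \tag{1}
$$

THEOREM 1. *There are constants $s_0,C>0$, depending only on $(\mathcal M,g)$, such that the following hold for $s\le s_0$. Let $X$ be local with parameters $(r,k,A,L,\alpha,\delta)$, and let $Y$ be independent of $X$.*

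(a) *For every law of $Y$ and every statistic,*
$$
\mathrm{pr}(p\le a)\le a+\delta+C\,(nA^3\varepsilon+n^{1/2}Ls^\alpha).
$$

(b) *If $Y$ is local with parameters $(r,k,A,L,\beta,\delta)$, then for every invariant statistic,*
$$
\mathrm{pr}(p\le a)\le a+2\delta+Cns^{d/2}\,(Ls^\alpha+A^{3/2}\varepsilon^{1/2})\,(Ls^\beta+A^{3/2}\varepsilon^{1/2}).
$$

If $L=\delta=0$ and each doubled ball has constant sectional curvature, then $\varepsilon=0$ and the size is at most $a$. This covers planar, spherical and cylindrical regions, whatever the shape of the window.

For asymptotic statements, $\mathcal M$ and $W$ are fixed and
$$
n\to\infty,\qquad \max(k,A,L,s/r)=n^{o(1)},\qquad \delta=O(n^{-l})\ \text{ for every }l. \tag{2}
$$
The processes of Proposition 1 have of order $n$ events and fall within this regime. Substitution of (1) in Theorem 1 gives the following.

COROLLARY 1. *Assume (2).*

(a) *If $d=2$ and $X$ is pseudo-homogeneous, the size is at most $a+n^{-1/2+o(1)}$, uniformly over all laws of $Y$ and all statistics.*

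(b) *If both processes are local, the size is at most $a+n^{1/2-(\alpha+\beta)/d+o(1)}$, uniformly over the mechanisms and all invariant statistics.*

Part (a) says that the inhomogeneity induced by the curvature of a surface is too weak to mislead any statistic. In part (b), Lipschitz inhomogeneity gives an excess size of at most $n^{-1/2+o(1)}$ on surfaces and $n^{-1/6+o(1)}$ in three dimensions.

## 4. POWER AND THE SMOOTHNESS THRESHOLD

Call the sequence of packings *exhaustive* if
$$
\min_j s_j/(kr)\to\infty,\qquad \mathrm{vol}\Big(W\setminus\bigcup_jB_j\Big)\to0 .
$$
Such packings are constructed in Section 5. Let $\phi$ be a fixed function of bounded variation vanishing on $[1,\infty)$, and take
$$
T=\sum_{j=1}^m\ \sum_{x\in X_j}\sum_{y\in Y_j}\phi(\|x-y\|/r). \tag{3}
$$
The indicator of $[0,1)$ gives the cross $K$-function.

An oracle knowing both marginal laws could use the whole window and centre each process by its true intensity, forming
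$$
S=\int_W\int_W\phi\{d_g(x,y)/r\}\,\tilde X(dx)\,\tilde Y(dy).
$$
With $\sigma^2$ the null variance of $S$, the oracle $p$-value is $1-\Phi(S/\sigma)$. We assume that, for fixed $c_0,C_0>0$ and all bounded $\psi$,
$$
\mathrm{Var}\Big\{\sum_{x\in X}\psi(x)\Big\}\le C_0n\int\psi^2d\mathrm{vol},\qquad E\{N_X(\mathcal M)^4\}\le n^{C_0},\qquad\sigma^2\ge c_0n, \tag{4}
$$
and likewise for $Y$. The first condition holds if the intensity is $O(n)$ and the pair correlation function $g_X$ satisfies $\sup_x\int|g_X(x,y)-1|\,d\mathrm{vol}(y)=O(n^{-1})$.

THEOREM 2. *Let $X,Y$ be independent local processes with exponents satisfying $\alpha+\beta>d/2$. Assume (2), (4), exhaustive packings and $R\to\infty$. Then $S/\sigma$ is asymptotically standard normal and, for the statistic (3),*
$$
p-\{1-\Phi(S/\sigma)\}\to0
$$
*in probability. This last convergence also holds under every contiguous sequence of alternatives.*

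To first order, therefore, nothing is lost through ignorance of the marginal laws or absence of symmetry. Suppose in particular that the log likelihood ratio of an alternative is $\theta S/\sigma-\theta^2/2+o_p(1)$ with $\theta>0$. Le Cam's lemmas and the Neyman–Pearson lemma then show that the local spin test is asymptotically most powerful, even among tests of the fully specified null hypothesis.

The condition on the exponents cannot be weakened by using a different test.

THEOREM 3. *Let $\alpha,\beta\in(0,1]$ with $\alpha+\beta\le d/2$, let $\phi$ be the indicator of $[0,1)$, and let $a,\eta\in(0,1)$. There are a constant $L$, laws $P_n$ of independent pseudo-homogeneous pairs satisfying (4), with $k,A$ fixed and $\delta=0$, and alternatives $P_n'$ contiguous to $P_n$, such that for all large $n$:*

(a) *the oracle test of level $a$ has power at least $1-\eta$ under $P_n'$;*

(b) *the power of any test under $P_n'$ is at most its size over independent Poisson pairs with intensities $nf_1,nf_2$, where $f_1,f_2\le2$ and $f_1^{1/2},f_2^{1/2}$ are Hölder with constant $L$ and exponents $\alpha,\beta$.*

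Thus, for exponents in $(0,1]$, uniform asymptotic validity and oracle local power are compatible exactly when $\alpha+\beta>d/2$.

Dependence need not be visible in pairs of events. Suppose that $X$ and $Y$ are obtained from a single graph by two selection rules, with $f$, $\Lambda$ and the rules not depending on $n$. For $x\in\mathcal M$, let $\Pi_x$ be the joint law produced by the same mechanism in $\mathbb R^d$, with $r=1$ and spatially constant input $f(x,\cdot)$. Let $\Pi_x'$ be the product of its marginals.

THEOREM 4. *Assume (2), exhaustive packings and $R\to\infty$. There is an invariant statistic, not depending on the mechanism, for which $p\to0$ in probability whenever $\Pi_x\ne\Pi_x'$ at some interior point $x$ of $W$.*

## 5. PRACTICAL GUIDE TO CHOOSING THE BALLS

Validity requires only that the margin $kr$ be an upper bound for the reach of the selection rule. Balls of one radius suffice for this purpose, but full efficiency needs several radii.

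PROPOSITION 2. *If $k=n^{o(1)}$, there are exhaustive packings with $s/r=n^{o(1)}$.*

*Proof.* Use $J=\lceil\log\log n\rceil$ stages, with radii $kr(\log n)^J,\dots,kr\log n$ in decreasing order. Consider a stage with radius $h$, and let $U$ be the uncovered part of $W$. The points of $U$ within distance $h$ of an earlier ball, or of the complement of $W$, have volume $o(1)$ uniformly over stages, since the earlier radii are at least $h\log n$.

Place balls of radius $h$ at a maximal $2h$-separated subset of the remainder. They are disjoint and their doubles cover that remainder, so for large $n$ their volume is at least $3^{-d}$ times its volume. The uncovered volume becomes at most $(1-3^{-d})\mathrm{vol}(U)+o(1)$, and iteration gives the result. □

The proof of Theorem 1 uses the Monte Carlo rule only through its validity for exchangeable replicates. The bounds therefore apply also to global rank envelope tests based on whole summary functions (Myllymäki et al., 2017).

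## 6. DISCUSSION AND OPEN PROBLEMS

Global symmetry is not needed to test independence between short-range processes, and neither are estimates of their intensities. The price is local isotropy and a known bound on the range. Two processes aligned with a common direction field are not covered, nor are Gibbs processes outside the regime of Proposition 1(c).

The constant in Theorem 1 has not been evaluated and no simulations are reported. Data-dependent choice of the margin remains open. So does the use of smoothness beyond the Lipschitz class, which Theorem 3 shows to be needed when $d\ge4$.

---

# Supplementary material

## S1. PRELIMINARY LEMMATA

The constant $C$ may change from line to line. Take $s_0\le1$ small enough that $3s_0$ is below the injectivity radius and $\varepsilon\le1$. Disjointness of the balls gives $\sum_js_j^d\le C$ and $m\le Cn$.

For laws with densities $u,w$, write $H^2=\int(u^{1/2}-w^{1/2})^2$. We use the following standard facts.

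* $\mathrm{TV}\le H$ and $H^2\le2\,\mathrm{TV}$.
* Both $\mathrm{TV}$ and $H^2$ are jointly convex, are subadditive over products, and do not increase under a common Markov kernel.
* For Poisson processes with intensities $\rho,\rho'$, $H^2\le\int(\rho^{1/2}-\rho'^{1/2})^2$.

The Cauchy–Schwarz inequality also gives
$$
|E_P\psi-E_Q\psi|\le H(P,Q)\,(2E_P\psi^2+2E_Q\psi^2)^{1/2}. \tag{S1}
$$

LEMMA S1. *The bounds (1) hold, and $\varepsilon=0$ if each doubled ball has constant curvature. The map $\tau=\exp_{c_j}\circ\,\gamma\circ\log_{c_j}$ preserves $B_j$ and its core, has Jacobian $J_\tau\in[e^{-d\varepsilon},e^{d\varepsilon}]$, and satisfies*
$$
e^{-\varepsilon}d_g(x,y)\le d_g(\tau x,\tau y)\le e^{\varepsilon}d_g(x,y)\qquad(x,y\in B_j).
$$

*Proof.* In normal coordinates $g_z(w,w)=\|w\|^2\{1+O(\|z\|^2)\}$, uniformly in the centre by compactness. If $d=2$ and $K$ is the Gaussian curvature at the centre, then
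$$
g_z(w,w)=\|w\|^2-\tfrac13K\{\|z\|^2\|w\|^2-\langle z,w\rangle^2\}+O(\|z\|^3\|w\|^2).
$$
The explicit terms are unchanged by $(z,w)\mapsto(\gamma z,\gamma w)$, which proves (1). In constant curvature the whole metric is unchanged.

A minimizing geodesic between points of $B_j$ has length less than $2s_j$, so it stays in the doubled ball. Applying $\tau$ and $\tau^{-1}$ to such geodesics proves the distance bounds. The other claims follow from the definitions. □

Write $\gamma P$ for the image of a law $P$ under $\gamma$, and $\bar P=\int\gamma P\,d\gamma$.

LEMMA S2. *Let $X$ be local with $\delta=0$, and let $P_j$ be the law of $X_j$. The $X_j$ are independent, and each $P_j$ is absolutely continuous with respect to the unit Poisson process. For each $\gamma$ there is a law $P_j^*$ with*
$$
\mathrm{TV}(P_j,P_j^*)\le Cns_j^dA^3\varepsilon,\qquad H^2(P_j^*,\gamma P_j)\le Cns_j^d(L^2s^{2\alpha}+A\varepsilon^2). \tag{S2}
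$$
*Consequently,*
$$
\sup_\gamma H^2(P_j,\gamma P_j)\le Cns_j^d(L^2s^{2\alpha}+A^3\varepsilon). \tag{S3}
$$

*Proof.* Edges are shorter than $r$, so $X_j$ is determined by the vertices in $B_j$ and the labels between them. This gives independence. The expected number of $l$-tuples of distinct vertices whose locations lie in a given null set is zero, which gives absolute continuity.

Let $\tau$ correspond to $\gamma^{-1}$, and move the vertices in $B_j$ by $\tau^{-1}$. The selection rule does not see locations. Hence $\gamma P_j$ is produced by the same rule from vertices of intensity $nf(\tau x,t)J_\tau(x)$ and labels with law $\Lambda_{tt'}\{d_g(\tau x,\tau y)/r\}$. Let $P_j^*$ be produced from the original vertex intensity and these new label laws.

To compare $P_j$ and $P_j^*$, use the same vertices and couple the labels of each pair maximally. By Lemma S1 and Campbell's formula, the expected number of disagreements is at most
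$$
n^2A^2\iint\nu(dt)\,\nu(dt')\int\omega_{tt'}(du)\int_{B_j}\mathrm{vol}\{y:e^{-\varepsilon}ur\le d_g(x,y)\le e^{\varepsilon}ur\}\,d\mathrm{vol}(x). \tag{S4}
$$
The shell has volume at most $C\varepsilon r^d$, and $nr^d=1$. This proves the first bound.

The laws $P_j^*$ and $\gamma P_j$ are images of two Poisson processes under a common kernel. Moreover,
$$
\|f^{1/2}(x,\cdot)-J_\tau^{1/2}(x)f^{1/2}(\tau x,\cdot)\|_{L_2(\nu)}\le L(2s)^\alpha+CA^{1/2}\varepsilon .
$$
This proves the second bound. The triangle inequality for $H$ gives (S3). □

*Remark.* Lemma S2, and hence Theorem 1, also holds for a class of log Gaussian Cox processes. Let the driving intensity be $nb\,e^U$, where $b\le A$, $b^{1/2}$ is $\alpha$-Hölder with constant $L$, and
$$
U(x)=n^{1/2}\int\psi\{d_g(x,z)/r\}\,\mathcal W(dz).
$$
Here $\mathcal W$ is Gaussian white noise, and $\psi$ is Lipschitz and vanishes on $[1,\infty)$. Then $X_j$ involves only the noise in $B_j$. On the core, $U\circ\tau$ has the law of the field $U'$ with integrand $\psi\{d_g(\tau x,\tau z)/r\}J_\tau^{1/2}(z)$, and $E\{U(x)-U'(x)\}^2\le C\varepsilon^2$. Convexity, the Poisson bound and Gaussian moments give (S2) with $P_j^*=P_j$. The constant now depends also on $\psi$.

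LEMMA S3. *Let $P,Q$ be laws of point patterns in a Euclidean ball, absolutely continuous with respect to the unit Poisson process. Then*
$$
H^2\Big(\int\gamma P\otimes\gamma Q\,d\gamma,\ \bar P\otimes\bar Q\Big)\le2\sup_\gamma H^2(P,\gamma P)\,\sup_\gamma H^2(Q,\gamma Q).
$$

*Proof.* Let $\gamma,\gamma'$ be independent and uniform, with expectation denoted by $E$. Let $p,p',q,q'$ be the densities of $\gamma P,\gamma'P,\gamma Q,\gamma'Q$. The two laws being compared have densities $u=E(pq)$ and $w=E(p)E(q)$, and
$$
u-w=\tfrac12E\{(p-p')(q-q')\}.
$$
Factor both differences of squares and apply the Cauchy–Schwarz inequality. Since
$$
E\{(\surd p+\surd p')^2(\surd q+\surd q')^2\}\le4E\{(p+p')(q+q')\}=8(u+w),
$$
we obtain
$$
(\surd u-\surd w)^2\le\frac{(u-w)^2}{u+w}\le2E\{(\surd p-\surd p')^2(\surd q-\surd q')^2\}.
$$
Integrate over both patterns and use $H(\gamma P,\gamma'P)=H(P,\gamma^{-1}\gamma'P)$. □

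## S2. PROOF OF PROPOSITION 1

(a) Join pairs at distance less than $r$, and use uniform marks for the type II thinning. The rules have depth one, and $\omega$ is the unit mass at 1.

(b) Put $K=\lceil\log^2n\rceil$. The vertices are the parents, carrying uniform marks, and candidates of types $1,\dots,K$, each type having intensity $nb_1$. Join pairs at distance $ur<r$, and label the edge a success with probability $\kappa(u)$. A candidate of type $i$ is retained if it has an $i$th adjacent parent, in order of marks, and the edge to that parent is a success.

Given the parents, the retained candidates have the required Poisson law unless some ball of radius $r$ contains more than $K$ parents. Every such ball lies in one of $O(n)$ fixed balls of radius $2r$, whose counts are Poisson with bounded means. The exceptional probability is therefore $O(ne^{-K})$. Also $A=O(K)$ and $L=O(K^{1/2})$.

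(c) We use the ancestor construction of Fernández et al. (2002), with randomized edges. Candidates are born on $\mathcal M\times\mathbb R$ at rate $nb$ and have independent unit exponential lifetimes. Join two candidates with probability $1-v\{d_g(x,y)/r\}$. The ancestors of a candidate are those joined to it and alive at its birth. A candidate is accepted if none of its ancestors is accepted.

Put $N=n\int b\,d\mathrm{vol}$. Consider ancestral chains with $l$ links that start from a candidate alive at time zero. By Campbell's formula, the expected number of these whose last member was born at time $-t$ has density at most $Nq^lt^le^{-t}/l!$ in $t$. In particular, each candidate has finitely many forebears almost surely, so acceptance is well defined.

The living accepted candidates form a stationary birth-and-death process, with unit death rates and birth rate $nb(x)\prod_yv\{d_g(x,y)/r\}$. The Gibbs law satisfies detailed balance for these rates. It is the only invariant law, because the total birth rate is bounded and the process returns to the empty pattern.

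Now discard candidates born before time $-K$, and stop the recursion after $K$ generations. This is a mechanism of the required form, with birth time and lifetime as marks, $f=Kb$ and $k=K$. Its output is unchanged unless some chain has $K$ links or reaches a time before $-K$. Hence
$$
\delta\le N\{q^K+e^{-(1-q)K}/(1-q)\}.\qquad\square
$$

## S3. PROOF OF THEOREM 1

Replacing a local process by the output of its mechanism changes probabilities by at most $\delta$, so assume $\delta=0$.

Suppose first that the $X_j$ were independent with laws $\bar P_j$, and independent of $Y$. Applying further uniform rotations to the data would not change their law. The statistics $T_0,\dots,T_R$ would then be exchangeable, giving $\mathrm{pr}(p\le a)\le a$. It remains to bound the distance from this situation.

(a) For fixed $\gamma_1,\dots,\gamma_m$, subadditivity and (S2) give
$$
\mathrm{TV}\Big(\bigotimes_jP_j,\bigotimes_j\gamma_jP_j\Big)\le CnA^3\varepsilon+C\{n(L^2s^{2\alpha}+A\varepsilon^2)\}^{1/2}.
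$$
By convexity, the same bound holds with $\bar P_j$ in place of $\gamma_jP_j$. Adjoining the independent process $Y$ does not increase it. Since $n,A\ge1$, the claim follows.

(b) Let $Q_j$ be the law of $Y_j$. The statistic is invariant, and conjugation preserves the uniform law on $O(d)$. The conditional probability of rejection given the data is therefore unchanged by joint rotation of any pair $(X_j,Y_j)$. Hence the size may be calculated under $\bigotimes_j\int\gamma P_j\otimes\gamma Q_j\,d\gamma$.

By Lemma S3 and (S3), the squared Hellinger distance from this law to $\bigotimes_j(\bar P_j\otimes\bar Q_j)$ is at most
$$
Cn^2\sum_js_j^{2d}\,(L^2s^{2\alpha}+A^3\varepsilon)(L^2s^{2\beta}+A^3\varepsilon).
$$
Now use $\sum_js_j^{2d}\le Cs^d$ and $\mathrm{TV}\le H$. □

## S4. PROOF OF THEOREM 2

Following Hoeffding (1952), we approximate the statistic and its randomization distribution separately.

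*Step 1: reduction.* For a bounded kernel $F$, put $U(F)=\iint F\,d\tilde X\,d\tilde Y$. Applying (4) first given $Y$, and then to $Y$, gives
$$
E\{U(F)^2\}\le C_0^2n^2\|F\|^2, \tag{S5}
$$
where the norm is that of $L_2(\mathcal M\times\mathcal M)$. Let $F_W$ be the kernel defining $S$. Then $\|F_W\|^2=O(r^d)$, so $\sigma^2=O(n)$.

Couple $X$ and $Y$, independently, to the outputs of their mechanisms, with disagreement probabilities at most $\delta$. By the fourth-moment condition and the Cauchy–Schwarz inequality, this changes $U(F)$ in $L_2$ by at most $n^C\delta^{1/4}\sup|F|$. This is $o(1)$ for uniformly bounded kernels. We may therefore take $\delta=0$, allowing a larger constant and an additive $o(1)$ in (S5).

The counts in each ball are dominated by Poisson variables with mean $n^{o(1)}$, so each of their fixed moments is at most $n^{o(1)}$. By (1) and (S3),
$$
H(P_j,\gamma P_j)\le r^\alpha n^{o(1)},\qquad H(Q_j,\gamma Q_j)\le r^\beta n^{o(1)}. \tag{S6}
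$$
Apply (S1) to sums over events of functions bounded by one. It follows that, on each core, $\mu_X$ differs from its rotational average by a signed measure of total variation at most $r^\alpha n^{o(1)}$. For $\mu_Y$ the bound is $r^\beta n^{o(1)}$.

*Step 2: the observed statistic.* Identify each core with its coordinates. For $x,y$ in the same core, put
$$
F(x,y)=\phi(\|x-y\|/r),\qquad \bar F(x,y)=\int F(\gamma x,y)\,d\gamma,\qquad G=F-\bar F,
$$
and set these kernels to zero otherwise. Define
$$
D_j(\gamma)=\sum_{x\in X_j}\sum_{y\in Y_j}G(\gamma x,y),\qquad D=\sum_jD_j(I).
$$
The kernel $\bar F$ is invariant under rotation of either argument. The test therefore compares $D$ with replicates of $\sum_jD_j(\gamma_j)$.

We claim that $\|G-F_W\|^2=o(r^d)$. There are three contributions.

* Pairs in $W$ at distance less than $r$ that do not share a core have measure $o(r^d)$, by exhaustiveness.
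* Within a core, $\|x-y\|/d_g(x,y)=1+O(s^2)$. The shell calculation in (S4), with the variation measure of $\phi$, shows that these pairs contribute $O(s^2r^d)$ to $\|F-F_W\|^2$.
* Since $\gamma x$ is uniform on a sphere and $d\ge2$, we have $|\bar F(x,y)|\le C\min(1,r/\|y\|)$. Also $\int|\bar F(x,y)|\,dx\le Cr^d$. Thus $\|\bar F\|^2\le Cr^d\sum_jrs_j^{d-1}=o(r^d)$.

By (S5), $E\{U(G)-S\}^2=o(n)$. Next,
$$
D-U(G)=\iint G\,d\tilde X\,d\mu_Y+\iint G\,d\mu_X\,d\tilde Y+\iint G\,d\mu_X\,d\mu_Y .
$$
The rotational average of $G$ in either argument is zero. Each intensity measure may therefore be replaced by its difference from its rotational average.

The first two terms are sums over balls of independent centred variables. Their variances are at most $n^{1+o(1)}r^{2\beta}$ and $n^{1+o(1)}r^{2\alpha}$, both $o(n)$. The third term is $\sum_jE\{D_j(I)\}$, where $|E\{D_j(I)\}|\le r^{\alpha+\beta}n^{o(1)}$. It is $o(n^{1/2})$ because $\alpha+\beta>d/2$. Hence
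$$
E(D-S)^2=o(n),\qquad\sum_jE\{D_j(I)^2\}=\sigma^2+o(n). \tag{S7}
$$
The $D_j(I)$ are independent with third absolute moments at most $n^{o(1)}$, and $\sigma^2\ge c_0n$. By Lyapunov's theorem, $D/\sigma$ and hence $S/\sigma$ are asymptotically standard normal.

*Step 3: the replicates.* Given the data, the $D_j(\gamma_j)$ are independent and centred, with total variance $V=\sum_j\int D_j(\gamma)^2d\gamma$. By (S1) and (S6),
$$
|E\{D_j(\gamma)^2\}-E\{D_j(I)^2\}|\le r^\alpha n^{o(1)}.
$$
Thus $E(V)=\sigma^2+o(n)$ by (S7). Independence of the balls gives $\mathrm{Var}(V)\le n^{1+o(1)}$, so $V/\sigma^2\to1$ in probability.

Also $E\sum_j\int|D_j(\gamma)|^3d\gamma\le n^{1+o(1)}$. By the Berry–Esseen inequality, the conditional distribution function of $\sum_jD_j(\gamma_j)/\sigma$ converges uniformly to $\Phi$, in probability. Since $R\to\infty$,
$$
p=1-\Phi(D/\sigma)+o_p(1)=1-\Phi(S/\sigma)+o_p(1).
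$$
Contiguity preserves convergence to zero in probability. □

## S5. PROOF OF THEOREM 3

By symmetry assume $\alpha\ge\beta$. Increase both exponents by the same amount to obtain $\alpha'\ge\beta'$ with $\alpha'+\beta'=d/2$. For a fixed $\theta\ge1$, put $e_1=\theta r^{\alpha'}$ and $e_2=r^{\beta'}$, and take $n$ large enough that $e_1,e_2\le1/2$. Then
$$
e_1e_2=\theta n^{-1/2},\qquad ne_1^4\le\theta^4. \tag{S8}
$$
The constants $c,C$ below do not depend on $\theta$.

Let $z_i$ be the points of a Poisson process of intensity $n$ that have no neighbour within distance $r$. Give them independent uniform signs $\xi_i$, and put
$$
\psi_i(x)=\{1-2d_g(x,z_i)/r\}_+,\qquad Z=\sum_i\xi_i\psi_i .
$$
There are at most $Cn$ centres, and the sets $\{\psi_i>0\}$ are disjoint. Under $P_n'$, given $Z$, let $X$ and $Y$ be independent Poisson processes with intensities $n(1+e_1Z)$ and $n(1+e_2Z)$. Under $P_n$, keep $Y$ and replace $X$ by an independent Poisson process of intensity $n$. Every marginal intensity equals $n$.

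*Part (b).* We have $|Z(x)-Z(y)|\le2\min\{1,d_g(x,y)/r\}$. Thus $(1+e_1Z)^{1/2}$ and $(1+e_2Z)^{1/2}$ are Hölder with exponents $\alpha,\beta$ and constant $L=2\theta$. The law $P_n'$ is therefore a mixture of the stated null laws, which proves (b).

*The null pair.* To generate $Y$, add candidates of intensity $2n$ carrying uniform marks. Join pairs at distance $ur<r$, and label the edge a success with probability $(1-2u)_+$. Retain a candidate with probability $(1+e_2\xi_i)/2$ if it has a successful edge to a centre $z_i$, and with probability $1/2$ otherwise. This mechanism has $k=2$, $L=0$ and fixed $A$.

By disjointness and the Cauchy–Schwarz inequality,
$$
\mathrm{Var}\Big\{\sum_{y\in Y}\psi(y)\Big\}=n\int\psi^2+n^2e_2^2E\sum_i\Big(\int\psi\psi_i\Big)^2
$$
lies between $n\int\psi^2$ and $Cn\int\psi^2$. Hence $cn\le\sigma^2\le Cn$. The total counts are dominated by Poisson variables with mean $O(n)$, so (4) holds.

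*Contiguity.* It suffices to bound the second moment of the likelihood ratio when the centres are also observed. Given the centres and $Y$, the signs are independent. The conditional mean $m_i$ of $\xi_i$ depends only on the events of $Y$ in $\{\psi_i>0\}$. If $p_\pm$ are the densities of those events given $\xi_i=\pm1$, then
$$
E(m_i^2\mid\text{centres})=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le H^2(p_+,p_-)\le Ce_2^2 .
$$

Let $\ell_\xi(X)$ be the likelihood ratio of the Poisson intensity $n(1+e_1Z)$ against $n$. Integration over $X$ under the latter law gives
$$
E(\ell_\xi\ell_{\xi'})=\exp\Big(\sum_it_i\xi_i\xi_i'\Big),\qquad t_i=ne_1^2\int\psi_i^2\le Ce_1^2 .
$$
The required likelihood ratio is the average of $\ell_\xi(X)$ over the conditional law of the signs. Its second moment is consequently
$$
E\prod_i\{\cosh t_i+E(m_i^2\mid\text{centres})\sinh t_i\}\le\exp\{Cn(e_1^4+e_1^2e_2^2)\},
$$
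which is bounded in $n$ by (S8). Thus $P_n'$ is contiguous to $P_n$.

*Part (a).* Any two points of $\{\psi_i>0\}$ are less than $r$ apart, and the expected number of these sets contained in $W$ is at least $cn$. Under $P_n'$, therefore,
$$
E(S)=n^2e_1e_2\,E\sum_i\Big(\int_W\psi_i\Big)^2\ge c\,ne_1e_2=c\,\theta n^{1/2}.
$$

Split $S$ according to the Voronoi cell, in a maximal $r$-separated set, that contains its first argument. There are $O(n)$ terms. Each has bounded second moment, by Poisson domination, and is independent of all but a bounded number of the others. Hence $\mathrm{Var}(S)\le Cn$. Since $\sigma^2\le Cn$, Chebyshev's inequality gives power at least $1-\eta$ when $\theta$ is large enough. □

## S6. PROOF OF THEOREM 4

Choose a countable base of open sets of $\mathcal M$. Choose also a countable generating $\pi$-system of events for two-type patterns in $\mathbb R^d$, each event depending on a bounded region. Enumerate the pairs of members of these families as $(O_l,\mathcal E_l)$, $l\ge1$.

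With $b_j$ the $j$th core in coordinates and $|b_j|$ its Lebesgue measure, put
$$
t_{jl}=\int_{b_j}\int_{O(d)}1\big[\{\gamma(X_j-u)/r,\ \gamma(Y_j-u)/r\}\in\mathcal E_l\big]\,d\gamma\,du .
$$
Let $\bar t_{jl}$ be its average over rotations of $X_j$ alone, and define the invariant statistic
$$
T=\sup_l\ 2^{-l}\Big|\sum_{j:\,c_j\in O_l}(t_{jl}-\bar t_{jl})\Big| .
$$
Given the data, each inner sum in a replicate is centred, with variance at most $\sum_j|b_j|^2\le Cs^d$. Hence $E(T_1^2)\le Cs^d\to0$.

For the observed data, fix $l$. The inner sum again has independent terms and variance at most $Cs^d$, so it remains to find its mean.

Consider a region of diameter $O(r)$ in $B_j$. In coordinates, distances and volumes differ from their Euclidean values by factors $1+O(s^2)$, and $f^{1/2}(x,\cdot)$ is within $Ls^\alpha$ of $f^{1/2}(c_j,\cdot)$. The two comparisons in the proof of Lemma S2, applied to this region of volume $O(n^{-1})$, show that the rescaled pair is within total variation $o(1)$ of the corresponding restriction of $\Pi_{c_j}$. This law is invariant under Euclidean motions. Points within $O(r)$ of the boundary form a vanishing fraction of the core, so, uniformly in $j$,
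$$
E(t_{jl})=|b_j|\{\Pi_{c_j}(\mathcal E_l)+o(1)\}.
$$

After $X_j$ is rotated by $\gamma$, the integrand at $u$ involves $X$ near $\gamma^{-1}u$ and $Y$ near $u$. These are independent once $\|\gamma^{-1}u-u\|/r$ exceeds a constant determined by $l$ and the fixed mechanism. This holds for all but a vanishing fraction of $(u,\gamma)$, so
$$
E(\bar t_{jl})=|b_j|\{\Pi'_{c_j}(\mathcal E_l)+o(1)\}.
$$

By the Poisson bound, $x\mapsto\Pi_x(\mathcal E_l)-\Pi_x'(\mathcal E_l)$ is continuous. Under the hypothesis of the theorem, there is an $l$ for which $O_l\subset W$ is non-empty and this difference has one sign and is bounded away from zero on $O_l$. By exhaustiveness, the mean of the corresponding sum stays away from zero.

Thus $T_0$ exceeds a positive constant with probability tending to one, while $T_1\to0$ in probability. Finally,
$$
E(p)\le(R+1)^{-1}+\mathrm{pr}(T_1\ge T_0)\to0 .\qquad\square
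$$
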